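# Order Penalties versus Appointments: A Sharp Lower Bound on the Price of Anarchy in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers choose when to join a single server queue, possibly before it opens, and pay linear costs for waiting, for tardiness and for their order of arrival. The price of anarchy of this game is known to exceed 2 if the planner may watch the queue and summon customers one by one. We ask how low it can be if the planner must fix appointments in advance. For exponential service times and $N+1$ customers, we show that its infimum over all cost parameters, closing times and symmetric equilibria is $1.5403\ldots+\Theta(N^{-1/4})$ as $N\to\infty$. Games with an order penalty and no tardiness cost attain this rate. For that cost structure we also find the limiting infimum under every non-degenerate light tailed service distribution. It depends only on the coefficient of variation, and it can take any value in $(1,2)$.

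## 1 Introduction

A facility whose customers compete for the first places can end the competition by issuing appointments. How much is it sure to gain? In the literature on arrival games the usual answer is a factor of two. Juneja and Shimkin [12] proved that the price of anarchy (PoA) exceeds 2 under waiting and tardiness costs, and Ravner [16] extended this to customers who also pay for their order of arrival. Both results concern a planner who calls the next customer at each service completion, so that nobody ever waits.

Appointments cannot react to the service times, so the planner who issues them also faces a queue. Ravner [16, Section 5.1] considers this benchmark for a server with a closing time. He evaluates the PoA numerically for three customers, finds values below 2, and suggests that it can come near one. For larger populations neither the equilibrium nor the optimal schedule is known explicitly.

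We find the best possible lower bound for large populations. For exponential service times it is

$$\kappa=\frac{2(1+y+y^2)}{(1+y)^2}=1.5403\ldots,\qquad\text{where } e^y=1+y+y^2,\ y>0. \tag{1.1}$$

Once $N$ exceeds an absolute constant, appointments therefore save more than 35% of the equilibrium cost, whatever the cost parameters and the closing time. The parameters may depend on $N$ in any way. This matters, because the extremal games have queues of order $N^{1/4}$, which vanish under both the fluid and the diffusion scaling.

The remainder of this section sets up the model and discusses earlier work. In Section 2 we construct games whose PoA is at most $\kappa+O(N^{-1/4})$. In Section 3 we prove the matching lower bound. Both sections also treat general service times when there is no tardiness cost. Section 4 combines the two bounds, and Section 5 lists what remains open.

**Remark.** The main result is Theorem 4.1. The idea behind it is visible in the example of Section 2. There the expected wait falls linearly with the order of arrival, from $c$ to $w$, and the server idles at a rate roughly inversely proportional to it. The total idle time is thus governed by the logarithmic mean of $c$ and $w$. The planner can do little better than spread this idle time evenly.

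### 1.1 Model

There are $N+1\ge2$ customers and one First Come First Served server, which opens at time zero. Customers may arrive at any time up to the closing time $T\in(0,\infty]$, including negative times. All of them are served, and ties are broken at random. Service times are independent copies of a variable $S>0$ with mean $1/\mu$, squared coefficient of variation $v>0$, and $\mathbb Ee^{rS}<\infty$ for some $r>0$.

A customer who arrives at $t$, waits $V$ and is preceded by $A$ others pays $\alpha V+\beta(t+V)+\gamma A$, where $\alpha>0$. We choose units so that $\mu=\alpha=1$, and write $\theta=\mathbb ES^2/2=(1+v)/2$. We consider two settings.

- **(E)** Service is exponential, so $v=\theta=1$, and $\beta,\gamma\ge0$. This is the model of [16]. We exclude the degenerate case $\beta=\gamma=0$, $T=\infty$.
- **(G)** Service has any fixed distribution as above, $\beta=0$ and $\gamma>0$.

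Suppose $N$ customers arrive independently according to a continuous cdf $F$. Let $V_t$ be the wait of an extra customer arriving at $t$, including any time until the opening. Her expected cost is

$$(1+\beta)\mathbb EV_t+\beta t+\gamma NF(t). \tag{1.2}$$

A symmetric equilibrium is an arrival distribution that is a best response to itself. We denote its cost per customer by $c$.

A *schedule* is a deterministic sequence of arrival times $0\le s_0\le\dots\le s_N\le T$. Let $c^*$ be the infimum over schedules of the expected cost per customer. As in [16], this includes the unavoidable order cost $\gamma N/2$. We define

$$PoA=c/c^*.$$

Constants $C$, and those implied by $O(\cdot)$, depend only on the service distribution.

To define the limiting constant, let

$$\Phi(y)=(1-e^{-y})\Big(1+\frac{v}{\theta y}\Big),\qquad 1+a=\max_{y>0}\Phi(y),\qquad \kappa_v=\frac2{1+a}. \tag{1.3}$$

Since $v/\theta<2$, the function $\Phi$ increases near zero. It tends to 1 from above at infinity. Hence the maximum is attained at some $y^*>0$, and $a>0$. Also $\Phi(y)<(1-e^{-y})(1+2/y)\le2$, so $1<\kappa_v<2$.

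For $v=1$ the first order condition is $e^y=1+y+y^2$, whose positive root is $y^*=1.7932\ldots$. Thus $\kappa_1$ is the constant $\kappa$ of (1.1). In this case $1/a=1+y^*+1/y^*$, so $1/4<a<1/3$.

We use the logarithmic mean

$$L(A,B)=\Big(\int_0^1\frac{du}{(1-u)A+uB}\Big)^{-1},\qquad 0<B\le A,$$

which equals $(A-B)/\log(A/B)$ when $B<A$. It is homogeneous, increases in both arguments, and lies between $B$ and $(A+B)/2$. If $B=Ae^{-y}$, then $A-B+\frac v\theta L(A,B)=A\Phi(y)$. Therefore

$$\frac v\theta L(A,B)\le B+aA,\qquad\text{with equality if }B=Ae^{-y^*}. \tag{1.4}$$

### 1.2 Preliminary analysis

An equilibrium has no atoms, because arriving just before an atom avoids all the customers in it at an arbitrarily small expense. If $\beta=0$ and $T=\infty$, this gives $c\ge\gamma N$, while widely spaced appointments give $c^*=\gamma N/2$. So $PoA\ge2$ in that case, and from now on we assume $\beta>0$ or $T<\infty$.

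The first lemma is standard for exponential service [12, 16]. We prove it for both settings.

**Lemma 1.1.** *The support of a symmetric equilibrium is an interval $[-c,t_b]$, with $c>0$ and $0<t_b<\infty$.*

**Proof.** The cost (1.2) is continuous, equals $c$ on the support, and is at least $c$ elsewhere. It is also at least $\max(-t,\beta t)$, so the support has finite endpoints $t_a,t_b$. If $t_b\le0$, the cost has right derivative $-1$ at $t_b$, which is impossible. Next, $c\ge\mathbb EV_{t_b}+\gamma N>0$. Hence $t_a<0$, since otherwise arriving at zero would be free, and so $c=-t_a$.

Suppose the support has a gap $(u,u')$. In the gap $V_{u+z}=(V_u-z)^+$, so the cost is convex. It equals $c$ at both ends and is at least $c$ between them, so it is constant. Thus $\mathbb P(V_u>z)=\beta/(1+\beta)$ for $0<z<u'-u$. In (E) this is impossible, because the tail of $V_u$ strictly decreases wherever it is below one. In (G) it forces $V_u=0$, and then $c=\gamma NF(u)<\gamma N\le c$. ∎

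It is convenient to measure time by the expected number of arrivals. For $x\in[0,N]$, let $t(x)\in[-c,t_b]$ solve $NF(t(x))=x$. In this scale the $N$ arrivals are independent and uniform on $[0,N]$. Let $X(x)$ be the work that arrives in $[0,x]$. Then

$$V_{t(x)}=X(x)-t(x)+\sup_{0\le u\le x}\big(t(u)-X(u)\big)^+, \tag{1.5}$$

where the supremum is the server's idle time so far. Denote the expected idle time by $I(x)$, and put $q(x)=\mathbb EV_{t(x)}$ and $w=q(N)$. Taking expectations and using (1.2), we obtain

$$t(x)+q(x)=x+I(x),\qquad q(x)=c-(\beta+\gamma)x-\beta I(x). \tag{1.6}$$

These functions are continuous, $I$ is non-decreasing with $I(0)=0$, and $q$ is non-increasing with $q(0)=c$. In particular $(\beta+\gamma)N\le c$ and $w\le c$. Since $t_b>0$, we also have $w\le N$.

We next collect facts about stationary queues; see [2] for background. Let $\Sigma_j$ be the random walk with steps distributed as $S$, and let $Y$ be the compound Poisson process with rate one and the same jumps.

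For any fixed $\delta_1$ there is $r_0>0$ such that $r=r_0\delta$ satisfies $\mathbb Ee^{rS}-1\le(1+\delta/2)r$ for all $0<\delta\le\delta_1$. Let $Z'$ denote either $\sup_{j\ge0}[\Sigma_j-(1+\delta/2)j]$ or $\sup_{u\ge0}[Y(u)-(1+\delta/2)u]$. The maximal inequality for exponential supermartingales gives

$$\mathbb P(Z'>z)\le e^{-r_0\delta z},\qquad z\ge0. \tag{1.7}$$

The stationary mean wait under appointments spaced $1+\delta$ apart is

$$W(\delta)=\mathbb E\max_{j\ge0}\,[\Sigma_j-(1+\delta)j].$$

**Lemma 1.2.**

1. *We have $v/\delta-1\le2W(\delta)\le v/\delta$, and $\delta W(\delta)\to0$ as $\delta\to\infty$.*
2. *For exponential service, $2W(1/m)\le\psi(m):=m^2/(m+\frac23)$ for all $m>0$.*

**Proof.** Part 1 is classical [13]. Let $Z$ be the stationary wait and $U=(1+\delta-S-Z)^+$ the idle time that follows. The first two moments of Lindley's equation give $\mathbb EU=\delta$ and $2\delta W(\delta)=v+\delta^2-\mathbb EU^2$. The bounds follow from $\delta^2\le\mathbb EU^2\le(1+\delta)\delta$. For a small fixed $r$ we also have $W(\delta)\le r^{-1}\sum_{j\ge1}(\mathbb Ee^{r(S-1-\delta)})^j$, which decays exponentially in $\delta$.

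For part 2, the D/M/1 formula states that $W(\delta)=1/(e^\zeta-1)$, where $\zeta>0$ solves $1+\delta=\zeta/(1-e^{-\zeta})$. The inequality $u\coth u\le1+u^2/3$ gives $\delta\le\zeta/2+\zeta^2/12$. Hence

$$\delta+\tfrac23\delta^2\le\frac\zeta2+\frac{\zeta^2}4+\frac{\zeta^3}{18}+\frac{\zeta^4}{216}\le\frac{e^\zeta-1}2=\frac1{2W(\delta)}.$$

Now put $\delta=1/m$. ∎

### 1.3 Related literature

Strategic arrivals to a stochastic queue were introduced by Glazer and Hassin [5], and the field is surveyed by Haviv and Ravner [9]. Jain, Juneja and Shimkin [11] found a PoA of 2 in a fluid model. The closest results to ours are the bounds of [12] and [16] for a dynamic planner, and the three customer computation in [16]. Hassin and Kleiner [7] study a planner who prescribes a common arrival distribution. A comparison with fixed appointments for two customers with waiting costs only appears in [9, Example 2]. Breinbjerg [4] treats equilibria with general service times. We know of no earlier non-trivial lower bound relative to fixed appointments that is uniform in the parameters.

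Optimal schedules have been computed by Pegden and Rosenshine [15] and by Hassin and Mendel [8]. Armony, Atar and Honnappa [1] prove asymptotic optimality results for equally spaced appointments with all remaining customers booked at the closing time. We borrow this form of schedule in Lemma 3.2. Our Lemma 2.4 is a finite horizon version of the principle that regular arrivals minimize waiting; see Hajek [6].

Lariviere and Van Mieghem [14] observed that strategic arrivals in a large population are close to Poisson. Honnappa, Jain and Ward [10] derived fluid and diffusion limits for queues with independently drawn arrival times. We need an estimate that is uniform over many scales, and we obtain it from a maximum principle for the idle time (Lemma 3.5).

## 2 An example with a low price of anarchy

Fix the service distribution. For large $N$ set

$$c=N^{1/4},\qquad w=ce^{-y^*},\qquad\beta=0,\qquad\gamma=\frac{c-w}N. \tag{2.1}$$

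**Theorem 2.1.** *For all large $N$ there is a finite closing time $T$ such that the game (2.1) has a symmetric equilibrium with $PoA\le\kappa_v+CN^{-1/4}$.*

We first construct the closing time, then bound it from above, and finally show that every schedule which fits before it causes substantial waiting.

**Lemma 2.2.** *There is $T\in(0,\infty)$ for which the game has a symmetric equilibrium $F$ with cost $c$, support $[-c,T]$ and $NF'\le1$.*

**Proof.** The non-decreasing 1-Lipschitz functions $x:[-c,\infty)\to[0,N]$ with $x(-c)=0$ form a complete lattice under the pointwise order. Given such an $x$, let $N$ customers arrive according to the possibly defective cdf $x/N$, and set

$$B_x(t)=\int_{-c}^t\mathbb P(V_u>0)\,du=t+c-\mathbb E\sup_{-c\le u\le t}\big(u-X(x(u))\big)^+ .$$

The first expression shows that $x\mapsto\min\{N,B_x/(1+\gamma)\}$ maps the lattice into itself. The second shows that this map is monotone. By Tarski's theorem [17] it has a fixed point $x$.

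As long as $x(t)<N$, we have

$$\mathbb EV_t=c+x(t)-B_x(t)=c-\gamma x(t)\ge w.$$

But $\mathbb EV_t\to0$ as $t\to\infty$, by dominated convergence. So $x$ first reaches $N$ at a finite time $T$, which is positive because $x(0)\le c<N$. For $F=x/N$ the cost (1.2) equals $c$ on $[-c,T]$ and is larger before $-c$. The support is all of $[-c,T]$ because $\mathbb P(V_t>0)>0$ there. ∎

**Lemma 2.3.** *This closing time satisfies $T\le N+\dfrac{\theta N}{L(c,w)}\big(1+CN^{-1/2}\big)$.*

**Proof.** On $[-c,T]$ let $M_k(t)=\mathbb EV_t^k$ and $\ell(t)=t+c-x(t)$. Then $M_1=c-\gamma x$ and $M_k(-c)=c^k$, and $\ell$ is non-decreasing with $\ell(-c)=0$.

The process $V$ decreases at unit rate while positive and jumps at arrivals. An arrival at $t$ finds the wait $\tilde V_t\le V_t$ generated by the other $N-1$ customers. So for $k\ge2$,

$$dM_k=-kM_{k-1}\,dt+\mathbb E\big[(\tilde V_t+S)^k-\tilde V_t^k\big]\,dx .$$

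For $k=2$ and $k=3$ this yields

$$\tfrac12dM_2\le-M_1\,d\ell+\theta\,dx,\qquad\tfrac13dM_3\le-M_2\,d\ell+\big(2\theta c+\tfrac13\mathbb ES^3\big)dx.$$

Integrating the second inequality gives $\int M_2\,d\ell=O(Nc)$. With $g=\gamma/\theta=O(c/N)$, the first gives

$$d\big(M_1e^{g\ell}\big)=ge^{g\ell}(M_1\,d\ell-\theta\,dx)\le-\tfrac g2e^{g\ell}\,dM_2 .$$

Integration by parts now shows that

$$we^{g\ell(T)}-c\le\frac g2c^2+\frac{g^2}2e^{g\ell(T)}\int M_2\,d\ell\le\frac{Cc^3}Ne^{g\ell(T)}.$$

Since $c/w=e^{y^*}$ and $c^2/N=N^{-1/2}$, it follows that $g\ell(T)\le y^*+CN^{-1/2}$. Finally, $T\le N+\ell(T)$ and $y^*/g=\theta N/L(c,w)$. ∎

**Lemma 2.4.** *Let $0<\delta\le1$. Under any schedule contained in $[0,(1+\delta)N]$, the expected wait per customer is at least $W(\delta)-C/(N\delta^4)$.*

**Proof.** By Lindley's recursion, customer $k$ has expected wait $\mathbb E\max_{0\le j\le k}[\Sigma_j-(s_k-s_{k-j})]$. Let $J$ be the first index attaining $Z=\max_{j\ge0}[\Sigma_j-(1+\delta)j]$. We bound each customer's maximum from below by taking $j=J$ if $J\le k$, and $j=0$ otherwise.

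In the sum $\sum_{k=j}^N(s_k-s_{k-j})$, each gap of the schedule is counted at most $j$ times. Hence the total expected wait is at least

$$\mathbb E\big[(N+1-J)\Sigma_J-J(1+\delta)N\big]\ge(N+1)W(\delta)-\mathbb E[J\Sigma_J].$$

This bound includes the event $J>N$, on which the first integrand is negative.

With $Z'$ as in (1.7) we have $Z'\ge Z+\delta J/2$. So $J\le2Z'/\delta$ and $\Sigma_J=Z+(1+\delta)J\le5Z'/\delta$. By (1.7), $\mathbb E[J\Sigma_J]\le C\delta^{-4}$. ∎

**Proof of Theorem 2.1.** By Lemma 2.3, $T\le(1+\delta)N$ for $\delta=\theta(1+CN^{-1/2})/L(c,w)$, which is of order $N^{-1/4}$. Lemmas 2.4 and 1.2 and the equality case of (1.4) give

$$2c^*\ge\gamma N+\frac v\delta-O(1)=c-w+\frac v\theta L(c,w)-O(1)=(1+a)c-O(1).$$

Dividing by $c=N^{1/4}$ completes the proof. ∎

## 3 Arbitrary costs and closing times

We now show that no choice of parameters does asymptotically better than the example.

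**Theorem 3.1.** *There are positive constants $N_0,C_1,C$, depending only on the service distribution, such that for $N\ge N_0$ every symmetric equilibrium satisfies:*

1. *$PoA\ge\kappa+C_1N^{-1/4}$ in setting (E);*
2. *$PoA\ge\kappa_v-CN^{-2/7}$ in setting (G).*

Throughout this section we fix an equilibrium and use the notation of (1.6). The proof has three steps. We bound $c^*$ in terms of the equilibrium idle time, we bound that idle time from below, and we then choose the spacing of the appointments.

### 3.1 A schedule built from the equilibrium

**Lemma 3.2.** *Let $\delta>0$ and $d=(\delta-I(N)/N)^+$. Then*

$$2c^*\le c-w+2\Big(1+\frac cN\Big)W(\delta)+Nd^2+(3c+2)d+\frac{w^2+2w}N. \tag{3.1}$$

*If $(1+\delta)N\le t_b$, then also $2c^*\le c+2(1+c)W(\delta)$.*

**Proof.** Put $\tau=1+\delta$ and $s_k=\min(k\tau,t_b)$. No service starts later than it would with arrivals at the times $k\tau$. So the service of customer $k$ starts, in expectation, by time $k\tau+W(\delta)$. Her expected wait is therefore at most $W(\delta)+(k\tau-t_b)^+$.

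With $\Delta=(N\tau-t_b)^+$ we have $\sum_k(k\tau-t_b)^+\le\Delta+\Delta^2/2$. Hence

$$2c^*\le\gamma N+\beta N\tau+2(1+\beta)W(\delta)+(\Delta^2+2\Delta)/N .$$

By (1.6) we have $\beta\le c/N$, $\Delta\le Nd+w$ and $\gamma N+\beta N\tau\le c-w+cd$. Together with $w\le c$, these give (3.1). If $N\tau\le t_b$, then $\Delta=0$ and $\gamma N+\beta N\tau\le\gamma N+\beta t_b\le c$, which gives the second bound. ∎

This already settles the games whose equilibrium cost is very small or very large.

**Lemma 3.3.** *There are constants $c_0,K>0$ such that $2c^*\le(1+a/2)c$ in each of the following cases: (i) $c\le c_0$; (ii) $c\ge KN^{1/3}$ and $N$ is large.*

**Proof.** (i) The expected busy time in $[0,t_b]$ is $t_b-I(N)=N-w$. After each of the $N$ arrivals, $V$ spends at most half a time unit in $(0,\frac12]$ before the next one. Moreover $\mathbb P(V_t>\frac12)\le2c$ on $[0,t_b]$. Hence $N-w\le N/2+2ct_b$.

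For $c<1/8$ this gives $t_b\ge N/(8c)$. Apply the second bound of Lemma 3.2 with $1+\delta=1/(8c)$. By Lemma 1.2, $W(\delta)=o(c)$ as $c\to0$, which proves the claim.

(ii) Use (3.1) with $\delta=N^{-1/3}$, together with $d\le\delta$, $w\le N$ and $2W(\delta)\le v/\delta$. This gives

$$2c^*/c\le1+(1+v)/K+O(N^{-1/3}).$$

Take $K=4(1+v)/a$. ∎

### 3.2 Idle time in equilibrium

From now on $c_0\le c\le KN^{1/3}$. Let $\eta\in(0,1)$ be a constant, chosen in Section 3.3 to depend only on the service distribution. Set

$$b=N^{7/10},\qquad\varepsilon=N^{-2/7},\qquad\hat q=\max(q,\eta c),\qquad\hat w=\hat q(N).$$

The next lemma says that a window of length $b$ is long enough for the queue to build up almost to its stationary mean.

**Lemma 3.4.** *For large $N$ and every $p\in[\eta c_0,KN^{1/3}]$, the number $\delta=(1-\varepsilon)\theta/p$ satisfies*

$$\mathbb E\sup_{0\le u\le b}\,[X(u)-(1+\delta)u]>p.$$

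**Proof.** Let $Z=\sup_{u\ge0}[Y(u)-(1+\delta)u]$. The Pollaczek–Khinchine formula gives $\mathbb EZ=\theta/\delta=p/(1-\varepsilon)$. Let $Z'\ge Z$ be as in (1.7). If $Z'\le b\delta/2$, then times $u>b$ do not contribute to $Z$.

The total variation distance between the Binomial$(N,b/N)$ and Poisson$(b)$ distributions is at most $b/N$ [3]. So $X$ and $Y$ can be coupled to agree on $[0,b]$ except with probability $b/N$. The supremum in the lemma is non-negative, and it then equals $Z$ outside an event $\mathcal B$ with

$$\mathbb P(\mathcal B)\le b/N+e^{-r_0b\delta^2/2}\le2b/N .$$

The last step holds for large $N$ because $b\delta^2$ is at least a constant multiple of $N^{1/30}$.

Taking $z=\log N/(r_0\delta)$ in (1.7), we get

$$\mathbb E[Z;\mathcal B]\le z\,\mathbb P(\mathcal B)+\mathbb E(Z-z)^+=O\big(pN^{-3/10}\log N\big).$$

For large $N$ this is less than $\varepsilon p$, while $\mathbb EZ-p>\varepsilon p$. ∎

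Let $h=\beta/(\beta+\gamma)$ if $\beta>0$, and $h=0$ otherwise. Define

$$m=L(c+h,\hat w+h)-h,\qquad\text{so that}\quad\eta c\le m\le(c+\hat w)/2\le c. \tag{3.2}$$

**Lemma 3.5.** *For large $N$, $I(N)\ge(1-C\varepsilon)\,\theta N/m$.*

**Proof.** Let $\delta(x)=0$ for $x<b$, and $\delta(x)=(1-\varepsilon)\theta/\hat q(x-b)$ for $b\le x\le N$. This function is non-decreasing. We first show that $I(x)\ge H(x):=\int_0^x\delta(u)\,du$ on $[0,N]$.

If not, $H-I$ attains a positive maximum at some $x$, and necessarily $x>b$. For $0\le u\le b$, maximality gives

$$I(x)-I(x-u)\le H(x)-H(x-u)\le\delta(x)u.$$

By (1.6) and the monotonicity of $q$,

$$t(x)-t(x-u)\le(1+\delta(x))u+q(x-b)-q(x).$$

By (1.5), $V_{t(x)}\ge X(x)-X(x-u)-[t(x)-t(x-u)]$ for each such $u$. Taking the supremum and then expectations, and cancelling $q(x)$, we find

$$q(x-b)\ge\mathbb E\sup_{0\le u\le b}\big[X(x)-X(x-u)-(1+\delta(x))u\big].$$

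The arrivals in $[x-b,x]$, read backwards, have the same law as those in $[0,b]$. So the right side exceeds $\hat q(x-b)$ by Lemma 3.4. This contradicts $q\le\hat q$, and proves $I\ge H$.

Since $\hat q\ge\eta c$ and $b\le\varepsilon N$, it follows that for all $x$,

$$D(x):=I(x)-\int_0^x\frac{\theta\,du}{\hat q(u)}\ge-\Gamma,\qquad\text{where }\Gamma=\frac{2\theta\varepsilon N}{\eta c}.$$

The function $\phi=\hat q/(\hat q+h)$ is continuous and non-increasing, with values in $(0,1]$. As $D(0)=0$, integration by parts gives

$$\int_0^N\phi\,dD=\phi(N)D(N)+\int_0^ND\,d(-\phi)\ge-\Gamma.$$

In terms of the increasing variable $z=\theta x+hI(x)$, this inequality reads

$$I(N)\ge\int\frac{dz}{\hat q+h}-\Gamma .$$

By (1.6), $q$ is an affine function of $z$; recall that $\theta=1$ whenever $\beta>0$. So $\hat q$ is convex in $z$ and lies below the chord from $c$ to $\hat w$. The definition of $L$ then yields

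$$I(N)\ge\frac{\theta N+hI(N)}{m+h}-\Gamma .$$

Thus $mI(N)\ge\theta N-(m+h)\Gamma$. The lemma follows because $m+h\le c+1\le(1+1/c_0)c$. ∎

### 3.3 Proof of Theorem 3.1

By Lemma 3.3 it suffices to treat $c_0\le c\le KN^{1/3}$. Write Lemma 3.5 as $I(N)/N\ge\theta/\bar m$, where $m\le\bar m\le m+O(\varepsilon c)$.

Apply (3.1) with $\delta=(1+\xi)\theta/\bar m$, for some $\xi\in[0,1]$. Then $d\le\xi\theta/(\eta c)$ and $W(\delta)=O(c)$. Since $c/N=O(\varepsilon)$, we obtain

$$2c^*\le c-w+2W(\delta)+\frac{\theta^2\xi^2N}{\eta^2c^2}+O(\xi+\varepsilon c). \tag{3.3}$$

**Setting (G).** Here $m=L(c,\hat w)$. Choose $\eta$ so that $\frac v\theta L(1,\eta)\le a$. Then $\frac v\theta m\le w+ac$. This follows from (1.4) if $\hat w=w$, and from the choice of $\eta$ otherwise. Take $\xi=0$. Lemma 1.2 and (3.3) give $2c^*\le(1+a+O(\varepsilon))c$, which proves part 2.

**Setting (E).** The function $\psi$ of Lemma 1.2 is 1-Lipschitz and $\psi(m)/m$ is increasing. Hence

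$$2W(\delta)\le\frac{\psi(m)}{1+\xi}+O(\varepsilon c). \tag{3.4}$$

Let $\sigma=\frac12\min(\frac13-a,\,a-\frac14)>0$. Choose $\eta<\sigma$ so small that $L(2,\eta+\eta/\sigma)\le a-\sigma$. We claim that

$$\psi(m)\le w+ac-\sigma\min(1,c). \tag{3.5}$$

If $m\ge\frac23$, then $\psi(m)\le m-\frac13$, and (1.4) gives $m\le\hat w+ac+a$. If $m\le\frac23$, then $\psi(m)\le m/2\le(c+\hat w)/4$ by (3.2). In both cases

$$\psi(m)\le\hat w+ac-2\sigma\min(1,c).$$

This proves (3.5) unless $\hat w-w>\sigma\min(1,c)$. In that case $\hat w=\eta c$, and $\eta<\sigma$ forces $c>\sigma/\eta$. Then $h\le1<\eta c/\sigma<c$, so

$$\psi(m)\le m\le cL(2,\eta+\eta/\sigma)\le(a-\sigma)c,$$

and (3.5) holds again.

If $c\le N^{1/4}$, take $\xi=0$. Since $\min(1,c)\ge cN^{-1/4}$, inequalities (3.3)–(3.5) give

$$2c^*/c\le1+a-\sigma N^{-1/4}+O(\varepsilon).$$

If $c>N^{1/4}$, take $\xi=\frac14a\eta^2N^{-1/4}$. By (3.5), $\psi(m)/(1+\xi)\le w+ac-a\xi c/2$. Also $\xi^2N/(\eta^2c^2)\le a\xi c/4$ and $\xi=O(\varepsilon c)$. So (3.3) and (3.4) give

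$$2c^*/c\le1+a-\tfrac1{16}a^2\eta^2N^{-1/4}+O(\varepsilon).$$

Since $\varepsilon=o(N^{-1/4})$, part 1 follows. ∎

## 4 The smallest price of anarchy

In either setting, let $R_N$ be the infimum of the PoA over all admissible cost parameters, closing times and symmetric equilibria with $N+1$ customers. Theorems 2.1 and 3.1 together give the main result.

**Theorem 4.1.**

1. *In setting (E) there are absolute constants $C_1,C_2>0$ such that for all large $N$,*
$$\kappa+C_1N^{-1/4}\le R_N\le\kappa+C_2N^{-1/4},\qquad\kappa=1.5403\ldots$$
*The upper bound is attained by games with no tardiness cost.*
2. *In setting (G), $R_N=\kappa_v+O(N^{-1/4})$, where*
$$\kappa_v=\min_{y>0}\frac{2}{(1-e^{-y})\Big(1+\dfrac{2v}{(1+v)y}\Big)} .$$

For small populations we have a weaker, qualitative statement.

**Corollary 4.2.** *In setting (E), and in setting (G) for each fixed service distribution, $\inf_{N\ge1}R_N>1$.*

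**Proof.** By Theorem 4.1 it suffices to show that $R_N>1$ for each $N$. By Lemma 3.3(i) we may assume $c>c_0$.

On $[-c,0]$ the equilibrium condition is $c=-t+(1+\beta+\gamma)NF(t)$. So $F$ is linear there, and

$$F(0)\ge\frac c{N+c}\ge\frac{c_0}{N+c_0}.$$

Draw all arrival times from $F$ and postpone the negative ones to zero, keeping their order. No service start changes, and the expected wait per customer falls by $cF(0)/2$. The resulting random schedule is independent of the service times, so its expected cost is at least $c^*$. Hence $c^*\le c\,(1-F(0)/2)$. ∎

**Remark 1.** The constant $\kappa_v$ decreases continuously from 2 to 1 as $v$ goes from zero to infinity. It is approximately $1.72$, $1.54$ and $1.36$ for $v=\frac12$, $1$ and $2$. The familiar factor of two is recovered only in the limit of deterministic service, where watching the queue has no value.

**Remark 2.** The three customer table in the arXiv version of [16] contains the value $1.266$. This does not conflict with Theorem 4.1, which concerns large $N$. We also note that the optimal cost displayed there sums expected queue lengths without the factor $1/\mu$ that converts them to waiting times. The row $\mu=1$ is unaffected by this, and its smallest entry is $1.995$.

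## 5 Concluding Remarks

We have determined how much of the bound $PoA>2$ survives, for large populations, when the planner must commit to appointments. With exponential service the best constant is $1.5403\ldots$, and it is approached from above at rate $N^{-1/4}$. In the extremal games the last place costs about five times the expected wait at closing time, since $\gamma N/w=e^{y^*}-1\approx5.01$.

Three questions remain. We expect that $PoA>\kappa$ holds for every $N$ under exponential service, but our proof needs $N$ to be large and we have not made the threshold explicit. Our example uses a closing time, so the best constant for games without one may be larger. Finally, we have not determined the constant when tardiness costs are combined with non-exponential service.
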